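# On the Limits of Localized Work Stealing on Balanced Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In localized work stealing, a free processor tries to steal back its own work before it steals at random. This paper asks how far the bounds of Suksompong, Leiserson, and Schardl can be improved in their model of balanced trees. We show that the factor $P$ in their high-probability bound is optimal: for every $\delta>0$, there are perfect trees, of span exponential in $P$, on which the running time is $T_1/P+\Omega(T_\infty P)$ with probability at least $T_1^{-\delta}$. The construction also refutes their amortization theorem for task sizes, and we prove a replacement. If the task sizes of each processor are within a factor $M$ of one another, the running time is $T_1/P+O(T_\infty\lg^2(2M))$ in expectation and with high probability. In the high-probability bound, a factor $\Omega(\lg M)$ is necessary. Finally, for bounded $M$ and $T_\infty\ge\lg^2P$, the worst-case expected running time of their hashing variant is $T_1/P+\Theta(T_\infty(1+\lg P/\lg T_\infty))$.

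## 1 Introduction

Randomized work stealing runs a computation of work $T_1$ and span $T_\infty$ on $P$ processors in time $T_1/P+O(T_\infty)$, as Blumofe and Leiserson [3] proved. The bound holds in expectation and also *with high probability*, that is, with probability $1-T_1^{-c}$ for any constant $c$ [5]. We call the excess of the running time over $T_1/P$ the *overhead*.

Random steals pay no attention to where data is cached. Acar et al. [1] and Deters et al. [4], among others, have designed schedulers that do. Suksompong, Leiserson, and Schardl [8] studied *localized work stealing*, in which each processor owns a balanced tree of tasks and gives priority to recovering its own work. They gave three bounds on the overhead: $O(T_\infty P)$ in general, $O(T_\infty\lg P)$ under an "even distribution of free agents assumption", and a bound linear in a ratio of task sizes. They also proposed a *hashing* variant to encourage an even distribution, and left its analysis open.

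In this paper, we examine each of these bounds, keeping the trees balanced and the task sizes fixed in advance. Let $M$ be the largest ratio between two task sizes of the same owner.

- **The factor $P$.** In the high-probability bound, this factor cannot be improved, with or without hashing. Our instances have span exponential in $P$, and the result concerns the tail of the running time, not its expectation.
- **The factor $M$.** The amortization theorem behind the third bound [8, Theorem 7] is false as stated. Nevertheless, the overhead is $O(T_\infty\lg^2(2M))$, and hence always $O(T_\infty\lg^2T_\infty)$, in expectation and with high probability. The high-probability bound needs a factor $\Omega(\lg M)$.
- **The factor $\lg P$.** There are instances with equal task sizes on which every execution that puts $O(P/k)$ processors on each of the $k$ unfinished trees has overhead $\Omega(T_\infty\lg P)$.
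- **Hashing.** For bounded $M$ and $T_\infty\ge\lg^2P$, the worst-case expected overhead is $\Theta(T_\infty(1+\lg P/\lg T_\infty))$. Hashing can therefore increase the overhead by a factor $\Omega(\lg P/\lg\lg P)$.

Three earlier constructions are related. Leiserson et al. [6] determine the maximum number of steals in trees when the steals are adversarial. Remark 2 of [8] lets an adversary send all free processors to one owner after another, and we borrow that schedule. There, however, each thief is held by a single task that outlasts whole subtrees, so the span is exponential in the height and absorbs the overhead. Our tasks are no longer than the height, and our steals are random. Finally, our instance for even distribution and hashing adapts an example of Robert and Schabanel [7] for equipartitioning among jobs with speed-up curves.

Section 2 describes the model. Section 3 proves the lower bound on steal-backs, and Section 4 proves the upper bound in terms of $M$. Section 5 treats even distribution and hashing. Section 6 lists open questions.

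## 2 Localized Work-Stealing Algorithm

We use the model of [8] and fix the details that it leaves open. Each of $P\ge2$ processors owns a binary tree, possibly empty, whose leaves are *serial tasks* of positive integer size. The trees are *balanced*: the numbers of leaves under two siblings differ by at most one. A task takes as many steps as its size, and an internal node takes one step. Let $T_1$ be the total work, $T'_\infty$ the largest height, and $L$ the largest size. The span is $T_\infty=\lceil\lg P\rceil+T'_\infty+L$. The first term accounts for the tree joining the roots, which we treat as already executed. Note that $M\le T_\infty$ and $\lg T_1=O(T_\infty)$.

Each processor starts at its own root. On arriving at an internal node, it pushes the right child onto the bottom of its deque. It then executes the node and moves to the left child. After a task, it pops the bottom node and moves there, or becomes *free* if the deque is empty.

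A free processor makes one steal attempt per step. Attempts are resolved at the start of the step. A successful thief takes the top node of the victim's deque and arrives there at the end of the step. Ties go to the owner of the node and are otherwise broken arbitrarily. The overhead is exactly the number of attempts divided by $P$.

Each owner keeps a list of names. A free processor with an empty list attempts a *general steal* from a uniformly random other processor. If it succeeds, its name is added to the list of the stolen node's owner. A free processor with a nonempty list attempts a *steal-back* from a uniformly random member. If the target's deque has none of the owner's nodes, the attempt fails and the name is removed.

An owner is *live* until its last task finishes. Under *hashing*, a general steal chooses a uniformly random live owner and then a uniformly random processor working on that owner's tree.

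The *level* of a node is the height of its tree minus its depth. The *rank* of a busy processor, measured between steps, is the level of its top node. It is $-\infty$ if the deque is empty, in which case the processor is on its last task. We use three elementary facts.

- **(F1)** A node of level $g$ has between $2^{g-1}$ and $2^g$ leaves.
- **(F2)** Levels strictly decrease down a deque, and everything a processor holds lies in the subtree of its top node's parent. Thus, if task sizes are at most $\sigma$, a processor of rank $g\geq 0$ holds at most $2^{g+2}\sigma$ work.
- **(F3)** Working never raises a rank, and a steal from a victim of rank $g$ leaves both victim and thief with rank at most $g-1$. Thus the *rank of a tree*, the largest rank of a processor working on it, never increases.

## 3 Lower-Bound Construction

In this section, we show that $\Omega(P^2T_\infty)$ steal-backs can occur with probability $T_1^{-\delta}$. The idea is to give each thief a subtree whose leftmost third is slow and whose remainder is fast. The thief advances from the left while the owner takes pieces from the right. If they are timed to reach the boundary together, the owner steals back at every second level of the subtree.

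Fix integers $n\ge1$, $\Delta\ge0$, and $\mu\ge2^{P+4}4^\Delta$.

**Definition 1.** The tree $Z_0$ is a single task of size $\mu$. For $r\ge1$, the tree $Z_r$ is perfect of height $2r$. The right subtree $B_r$ of its root has tasks of size 1. The left child of its root has a left subtree with tasks of size $\mu$, and right subtree $Z_{r-1}$. The *core* of $Z_r$ is the part outside $B_1,\dots,B_r$.

The work of $B_r$ is $4^r-1$. The work $c_r$ of the core satisfies $c_0=\mu$ and $c_r=c_{r-1}+1+(\mu+1)4^{r-1}$, so
$$\mu4^{r-1}\le c_r\le\mu4^r.$$
A processor executing $Z_n$ pushes $B_n,\dots,B_1$ in this order and pops none of them before finishing the core.

Put $D=2\mu4^n$ and $F=\sum_{r=0}^n4^r$. Processor $i\in\{1,\dots,P\}$ owns a perfect tree of height $2n+P$. Let $v_1,\dots,v_{i-1}$ be the right children of the first $i-1$ nodes on its leftmost path. The rightmost subtree of height $2n$ under each $v_s$ is a copy of $Z_n$. We choose the remaining task sizes so that

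1. the core of each $v_s$, meaning its subtree without $B_1,\dots,B_n$, has work exactly $D$; and
2. the work outside the subtrees of $v_1,\dots,v_{i-1}$ is exactly $iD-(i-1)F$.

Each condition prescribes the total size of a separate set of between $4^n$ and $2^P4^n$ tasks. That total is at most $PD$ and at least $D-\mu4^n-2^P4^n\ge2^P4^n$. Spreading it evenly gives sizes between 1 and $2P\mu$.

Label the successive attempts of an owner on the thief of $v_s$ by $(s,n),(s,n-1),\dots,(s,0)$.

**Definition 2.** An execution is *orderly* if

- (a) for $2\le i\le P$, every processor that has finished with tree $i-1$ aims its general steals at processor $i$ until it succeeds; and
- (b) an owner makes attempt $(s,r)$ only after all its attempts $(s',r')$ with $r'>r+\Delta$.

**Lemma 1.** *An orderly execution has $\binom P2n$ successful steal-backs and at most $2P^3$ general steal attempts.*

*Proof.* We show by induction on $i$ that processors $1,\dots,i$ finish with tree $i$ in steps between $iD$ and $iD+iP$, with empty lists, and that owner $i$ steals back successfully $(i-1)n$ times. This is clear for $i=1$.

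Let $i\ge2$. Apart from $v_1,\dots,v_{i-1}$, which are at the top of its deque, owner $i$ has work until step $iD-(i-1)F>(i-1)D+P^2$. In every step in which some of processors $1,\dots,i-1$ aim at it, one succeeds. Each therefore obtains some $v_s$ within $P$ attempts, and is due to finish its core in a step $iD+e$ with $0\le e\le iP$.

We claim that attempt $(s,r)$ takes $B_r$ if $r\ge1$ and fails if $r=0$. In both cases the attempt and the ensuing work then occupy $4^r$ steps, and these costs total $(i-1)F$.

Suppose that the claim holds for all attempts before $(s,r)$. Then $(s,r)$ is made in step $iD-Y+1$, where $Y\ge1$ is the total cost of this attempt and those still to come. By (b), $Y\le2P4^{r+\Delta}$. The target's remaining core work is $Y+e$, and
$$1\le Y+e\le2P4^{r+\Delta}+P^2\le\mu4^{r-1}\le c_r.$$
Thus the target has reached $Z_r$ but has not finished its core. The subtrees $B_n,\dots,B_{r+1}$ have already been taken. So $B_r$ is on top of its deque if $r\ge1$, and the deque is empty if $r=0$. This proves the claim.

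The owner therefore empties its list in step $iD$, and each thief executes exactly its core. This completes the induction. At most $P\binom P2$ general attempts are prescribed by (a). All others occur in the at most $P^2$ steps after step $PD$. ∎

**Theorem 1.** *There is a constant $c$ such that, for all $P\ge2$ and $n\ge2^{cP}$, some instance of perfect trees has $2n\le T_\infty\le5n$, $M\le2n$, $T_1\ge4^n$, and the following property. With or without hashing, at least $\binom P2n$ steal-backs occur with probability at least $2^{-cP^2n/\lg^2n}$.*

*Proof.* Take $\mu=\lfloor n/P\rfloor$ and $\Delta=\lfloor(\lg n)/4\rfloor$. For large $c$ we have $\mu\ge2^{P+4}4^\Delta$, and the bounds on $T_\infty$, $M$, and $T_1$ follow from the construction. It remains to estimate the probability that the execution is orderly.

For each pair $(i,s)$, draw the partial sums $S_1<S_2<\cdots$ of independent exponential variables of mean 1. Let each owner steal back from the listed thief whose next unused sum is smallest. By memorylessness, this is a uniform choice from the list. Attempt $(s,r)$ uses $S_{n+1-r}$. Hence (b) holds if every pair satisfies
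$$|S_k-k|\le\Delta/2\qquad\text{for all }k\le n+1.\tag{1}$$

We bound the probability of (1) by a standard blocking argument. Cut the walk $S_k-k$ into blocks of $b=\lfloor\Delta^2/200\rfloor$ steps. By Kolmogorov's inequality, it moves more than $\Delta/4$ from its starting point within a block with probability at most $16b/\Delta^2<1/12$. By the central limit theorem, each sign of the block's net displacement has probability at least $1/3$ when $c$ is large.

Thus, with probability at least $1/4$, the walk stays within $\Delta/4$ of the block's starting point and its net displacement points toward zero. If this happens in every block, then every block ends in $[-\Delta/4,\Delta/4]$, and (1) holds. So (1) has probability at least $4^{-\lceil(n+1)/b\rceil}=2^{-O(n/\lg^2n)}$, independently for the $\binom P2$ pairs.

Under either rule for general steals, each attempt prescribed by (a) picks the required target with conditional probability at least $P^{-2}$. These attempts contribute a factor of at least $P^{-P^3}\ge2^{-n/\lg^2n}$. Lemma 1 completes the proof. ∎

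We now translate this into a statement about running time.

**Theorem 2.** *For every $\delta>0$ and $P\ge2$, there is an instance of perfect trees with span $2^{O_\delta(P)}$ on which, with or without hashing, the running time is at least*
$$T_1/P+(P-1)T_\infty/10$$
*with probability at least $T_1^{-\delta}$.*

*Moreover, suppose that the bound $T_1/P+f\cdot(T_\infty+\lg(P/\epsilon))$ holds with probability $1-\epsilon$ for all instances and all $\epsilon$. If $f$ depends only on $P$, then $f=\Omega(P)$. If $f$ is a nondecreasing function of $M$ alone, then $f=\Omega(\lg M)$.*

*Proof.* Take $n=2^{c'P}$, with the integer $c'$ so large that the probability in Theorem 1 exceeds $2^{-\delta n}\ge T_1^{-\delta}$. On that event the overhead is at least $(P-1)n/2\ge(P-1)T_\infty/10$. For the second part, take $\delta=1$ and $\epsilon=2^{-n}$. Then $\lg(P/\epsilon)=O(T_\infty)$ and $M\le2^{c'P+1}$. ∎

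Theorem 4 of [8] gives such a bound with $f=O(P)$, which is therefore optimal.

*Remark 1.* Theorem 7 of [8] states that with $N$ general steals, and with at most $X\ge1$ tasks excluded from the computation of $M$, there are $O(N\min(M,T'_\infty))+T'_\infty X$ steal-back attempts. Fix $P\ge4$, $\Delta=0$, and $\mu=2^{P+4}$, and let $n$ grow. An orderly execution has positive probability, and $N$ and $M$ are bounded in it. For $X=1$ the stated bound is $2n+O(1)$, whereas Lemma 1 gives at least $6n$ steal-backs.

The proof in [8] treats a steal-back as taking a fixed fraction of the work not yet stolen back. In fact it takes a fixed fraction only of the work that is neither stolen back nor executed.

## 4 Amortization Analysis

In this section, we prove a valid amortization bound that is polylogarithmic in $M$. The construction above required the numbers of steal-backs from different thieves to stay within about $\lg M$ of one another. Random choices drive these numbers apart after about $\lg^2M$ steal-backs per thief. We show that no assignment of task sizes avoids this effect. Unlike [8], we exclude no tasks when computing $M$.

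**Theorem 3.** *Let $N$ be the number of successful general steals. With or without hashing, with probability at least $1-\epsilon$ the number of steal-back attempts is*
$$O\big((N+PT'_\infty+P\lg(1/\epsilon))\lg^2(2M)\big).$$

*Proof.* A *helper* of an owner is another processor with one of the owner's nodes in its deque. Every helper is on the owner's list. A steal-back aimed at a non-helper removes a name, so there are at most $N$ of these. Call the other steal-backs *probes*. A probe always succeeds, and its target is a uniformly random helper. Put $\lambda=\lceil\lg M\rceil+4$ and $c=2^{32}\lambda^2$.

*Epochs.* Fix an owner, with task sizes in $[\sigma,M\sigma]$. An *incident* is a successful general steal of one of its nodes, or a processor ceasing to be its helper. There are at most $2N$ incidents over all owners.

An *epoch* starts whenever the owner is free, has a helper, and is not already in an epoch. Let $K$ be the number of helpers at that moment, call them the *originals*, and let $g$ be the rank of the tree. The epoch ends, and is *paid*, as soon as it contains at least $K/20$ incidents or the rank of the tree is at most $g-K/20$. Otherwise it ends when the owner becomes free after the last of the probes scheduled below. If the rank falls to $-\infty$, then all originals cause incidents. Hence, by (F3), summing over all owners gives
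$$\sum_{\text{paid epochs}}K\le20(2N+PT'_\infty).\tag{2}$$

We generate the probes of an epoch in two parts, from fresh randomness.

- In the first part we use $2K$ independent rate-1 Poisson clocks on an auxiliary interval $[0,2c]$. Each original has one, and each new helper receives an unused one. A probe advances along the interval to the next ring belonging to a current helper, and targets that helper. The part ends when there is no such ring, or after $8cK$ probes.
- The second part has $cK$ probes. For each we toss a coin with heads probability $1/(2K)$. On heads, the probe targets a helper of maximum rank. On tails, it uses the distribution that makes the overall choice uniform, which exists because there are at most $2K$ helpers.

All probes have the correct distribution, and an epoch has at most $9cK$ of them.

*Unlucky epochs.* Let $x_j$ be the number of rings of original $j$ in $[0,c]$. Let $Q_j(t)$ be the deque that $j$ would have at time $t$ if it ran through its present work without being robbed again. Let $y_j(r,t)$ count the nodes of level greater than $r$ in $Q_j(t)$. The epoch is *unlucky* if any of the following holds:

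1. The clocks ring more than $8cK$ times in total.
2. More than $K/4$ originals have no ring in $(c,2c]$.
3. Fewer than $2\lambda^2$ coins show heads.
4. We have $K>\lambda$, and for some time $t$ and integer $r\in[g-K/10-\lambda,\,g]$, at least $K/2$ originals satisfy $y_j(r,t)\le x_j\le y_j(r,t)+\lambda$.

These events depend only on the state at the start of the epoch and on its own clocks and coins. By the inequalities of Chebyshev and Markov, the first three have probabilities at most $1/(4cK)$, $4e^{-c}$, and $8/c$.

For the fourth, (F2) shows that each $Q_j$ undergoes fewer than $2^{g-r+1}$ pushes and pops of nodes of level greater than $r$. As $r$ and $t$ vary, the vector $(y_j(r,t))_j$ therefore takes at most $K2^{K/10+\lambda+3}\le2^{3K}$ values. The $x_j$ are independent Poisson variables of mean $c$. Each lies in a given set of $\lambda+1$ integers with probability at most $(\lambda+1)/\sqrt{2\pi c}\le2^{-16}$. The fourth event thus has probability at most $2^{3K}2^K2^{-8K}\le1/16$. Altogether, an epoch is unlucky with probability at most $1/4$.

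*Every lucky epoch is paid.* Suppose that an epoch is lucky and unpaid. By (F3), any $2K$ successive heads lower the rank of the tree. If $K\le\lambda$, the rank falls by at least $K$, a contradiction. So $K>\lambda$, and we show that event 4 occurs.

Call an original *clean* if, throughout the epoch, it remains a helper, it suffers no general steal, and the owner suffers none while working on a subtree taken from it. An incident spoils at most one original. Hence the set $S$ of clean originals with a ring in $(c,2c]$ has at least $K/2$ members.

Let $t$ be the time just before the first probe that does not come from a ring in $[0,c]$. At time $t$, the deque of each $j\in S$ is $Q_j(t)$ with its top $x_j$ nodes removed. Let $r\le g$ be the largest rank in $S$ at time $t$, attained by $j^*$. We give two lower bounds on the time that remains in the epoch.

First, consider the next probe of $j^*$. If $j^*$ still has rank at least $r-1$, the owner executes a whole subtree of level at least $r-1$. Otherwise $j^*$ has meanwhile popped its node of level $r$ and executed that node's left subtree. In both cases at least $2^{r-2}\sigma$ steps pass. Every member of $S$ is still a helper afterward, so by (F2) its rank at time $t$ was at least $r-\lambda$. Since all these ranks lie in $[r-\lambda,r]$ and the levels in a deque are distinct,
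$$y_j(r,t)\le x_j\le y_j(r,t)+\lambda\qquad\text{for all }j\in S.$$

Second, a probe with heads gives the owner a node $v$ of level greater than $g-K/20$. The owner suffers $q<K/20$ steals while working on it. These cannot reach the subtree of the leftmost node $q$ levels below $v$, because $q$ higher nodes must be taken first. The owner also executes at least one task. So it is busy for at least $2^{g-K/10-1}\sigma$ steps. Since $j^*$ remains a helper, (F2) gives $r\ge g-K/10-\lambda$. Thus event 4 occurs, a contradiction.

*Summing up.* Order the epochs of all owners by starting time. The initial state of an epoch is determined by the clocks and coins of earlier epochs and by the remaining randomness of the algorithm. Conditioned on all of these, it is unlucky with probability at most $1/4$. Since $\frac14 2^x+\frac34 2^{-x}\le1$ for $0\le x\le1$, the quantity
$$2^{\left(\sum_{\text{unlucky}}K-\sum_{\text{lucky}}K\right)/P}$$
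is a supermartingale in this order. With probability at least $1-\epsilon$, therefore,
$$\sum_{\text{unlucky}}K\le\sum_{\text{lucky}}K+P\lg(1/\epsilon).$$
The number of probes is at most $9c\sum K$, and (2) completes the proof. ∎

Adding the general steals gives the running time.

**Theorem 4.** *Without hashing, the running time is $T_1/P+O((T_\infty+\lg(1/\epsilon))\lg^2(2M))$ with probability at least $1-\epsilon$. The expected running time is $T_1/P+O(T_\infty\lg^2(2M))$.*

*Proof.* We use a potential in the manner of [2]. Let $\Phi$ be the sum of $4^{\text{rank}}$ over busy processors. By (F3), a steal lowers $\Phi$ by at least half of the victim's term. In a step with $a$ general attempts, a given busy processor is targeted with probability at least $1-e^{-a/P}\ge a/(2P)$. Hence $\Phi e^{A/(4P)}$ is a supermartingale, where $A$ counts the general attempts so far.

Initially $\Phi\le P4^{T'_\infty}$. With probability at least $1-\epsilon/2$, it therefore vanishes within $O(P(T'_\infty+\lg(P/\epsilon)))$ general attempts, after which at most $L$ steps remain. Theorem 3 bounds the steal-backs. Integrating the tail gives the expectation. ∎

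Since $M\le T_\infty$, linear speedup holds whenever $P\ll T_1/(T_\infty\lg^2T_\infty)$. Theorem 4 also shows that a large span is unavoidable in Theorem 2: for fixed $\delta$, any such family of instances must have $T_\infty\ge2^{\Omega(\sqrt P)}$.

## 5 Other Strategies

In this section, we consider strategies that spread the processors evenly over the owners. We first show that evenness has a cost of its own, and then prove a matching upper bound for hashing.

### Even Distribution

**Definition 3.** For $\gamma\ge1$, an execution is *$\gamma$-even* if, in every step with $k$ live owners, at most $\gamma P/k$ processors work on any one tree.

This upper bound is the part of the even distribution assumption that is used in [8].

**Theorem 5.** *Let $L\ge\lg P$ be an integer. For each statement below, there is an instance of perfect trees, with all tasks of size $L$ and $L<T_\infty\le3L$, on which it holds.*

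- *(a) For a given $\gamma$, every $\gamma$-even execution has overhead $\Omega(T_\infty\lg P/\lg(2\gamma))$, however the victims are chosen.*
- *(b) With hashing, the overhead is $\Omega(T_\infty(1+\lg P/\lg T_\infty))$ with probability at least $1-P^{-10}$, and hence in expectation.*

*Proof.* Let $\Gamma=2\gamma$ for (a) and $\Gamma=16L$ for (b). Let $R$ be the least power of two that is at least $16\Gamma$, and put $q=\lfloor\log_RP\rfloor$. It suffices to force overhead $\Omega((1+q)L)$. If $q=0$, a single task does so.

Otherwise we use classes of geometrically decreasing size, as in [7]. For $1\le j\le q$, class $j$ has $m_j=\lfloor P/R^j\rfloor\ge P/(2R^j)$ owners, each with $R^j/8$ tasks. The other processors own nothing. Then $T_1\le qPL/4$.

Divide time into periods of $L$ steps. We show by induction that every owner of class $j$ is live throughout period $j$. The running time is then at least $qL$, and the overhead is at least $3qL/4$.

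It is enough to show that at most $\Gamma R^i$ tasks of any tree start in each period $i<j$. For then fewer than $2\Gamma R^{j-1}\le R^j/8$ tasks of the tree start before period $j$, and a task that starts later cannot finish before the last step of period $j$.

For (a), the tasks that start in period $i$ are all running in its last step. At least $m_i$ owners are then live, so at most $\gamma P/m_i\le\Gamma R^i$ of these tasks belong to one tree.

For (b), count the general attempts that choose a given owner in period $i$ while at least $m_i$ owners are live. This count is dominated by a binomial variable of mean $PL/m_i\le2LR^i$. By the Chernoff bound, it reaches $12LR^i$ with probability at most $2^{-12LR^i}\le P^{-12}$. With probability at least $1-P^{-10}$, this happens for no owner and period. In that case, at most $1+\sum_{i'\le i}12LR^{i'}\le\Gamma R^i$ processors have worked on any one tree by the end of a period $i<j$. Each starts at most one task per period. ∎

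Thus no scheduler that enforces the assumption can improve on the bound $O(T_\infty\lg P)$ of [8]. On the same instances, the unmodified algorithm has expected overhead $O(T_\infty)$ by Theorem 4.

### Hashing

To match Theorem 5(b), we show that $O(PT_\infty)$ attempts reduce the number of live owners by a factor polynomial in $T_\infty$. The proof uses balance to tie the rank of a tree to its remaining work.

**Theorem 6.** *With hashing and arbitrary task sizes, the expected number of general steal attempts is $O(PT_\infty\lg P)$. If $T_\infty\ge\lg^2P$, it is $O(PT_\infty(1+\lg P/\lg T_\infty))$.*

*Proof.* Put
$$\beta=\lg(80P^2L),\qquad R=\max\{4,\sqrt{T_\infty/\beta}\},\qquad B=15R\beta.$$
Let $W_i(t)$ be the remaining work of owner $i$ at time $t$. While $i$ is live, $W_i$ falls by between 1 and $P$ per step. Call $i$ *exhausted* if no deque contains any of its nodes. An exhausted owner has $W_i\le PL$ and finishes within $L$ steps.

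*Windows.* Consider a step with $a$ general attempts, $k$ live owners, and $p_i$ processors working on tree $i$. Each of these $p_i$ processors is targeted with probability at least
$$1-e^{-a/(kp_i)}\ge\frac{a}{a+kp_i}\ge\frac{a}{P+kp_i}=:\theta_i.$$
We use the last expression also when $p_i=0$.

A *window* is a run of steps that ends as soon as it contains at least $BP$ general attempts. Let $\tau_i$ be the sum of $\theta_i$ over a window that starts with at most $k$ live owners. Since $\sum_ip_i\le P$, the arithmetic-harmonic mean inequality gives, for every nonempty set $S$ of owners,
$$\max_{i\in S}\tau_i\ge\frac{B|S|}{|S|+k}.\tag{3}$$

Let $\Phi_i$ be the part of the potential of Theorem 4 that belongs to tree $i$. Then $\Phi_i\exp(\frac12\sum\theta_i)$ is a supermartingale. For a window from $t$ to $t'$, with conditional probability at least $0.99$, we thus have $\Phi_i(t')\le100Pe^{-\tau_i/2}\Phi_i(t)$ for all $i$. Call such a window *regular*.

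If tree $i$ has rank $g\ge0$, then $4^g\le\Phi_i\le P4^g$ and $2^{g-1}\le W_i\le4PL2^g$. So at the end of a regular window, every owner is exhausted or satisfies
$$W_i(t')\le2^{\beta-\tau_i/3}\,W_i(t).\tag{4}$$

*Stages.* Divide the execution into stages. For a stage that starts with $k$ live owners, put $s=\lceil k/R\rceil$, and end the stage when at most $2(s-1)<2k/R$ owners are live. Let $w(t)$ be the $s$-th largest of the $W_i(t)$. It never increases. By (3), any $s$ owners include one with $\tau_i\ge B/(2R)$. Hence (4) gives:

(∗) *In a regular window of the stage, any $s$ owners include one that ends exhausted or whose work shrinks by a factor of at least $2^\beta$.*

Group the windows of the stage into consecutive pairs. Consider a pair of regular windows, from $t_0$ to $t_1$ and from $t_1$ to $t_2$. Suppose that the stage is not over at $t_2$ and that $w(t_1)>2P^2L$. Let $k_0$ and $k_2$ be the numbers of live owners at $t_0$ and $t_2$. We claim that
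$$k_2\le k_0/2\qquad\text{or}\qquad w(t_1)\le2^{-B/30}w(t_0).\tag{5}$$

Apply (∗) in the second window to the $s$ owners with the most work at $t_1$. One of them loses at least $w(t_1)/2$ work, so the window lasts at least $w(t_1)/(2P)$ steps. Every owner live at $t_2$ therefore has
$$W_i(t_1)>w(t_1)/(2P)>PL,$$
and so is not exhausted at $t_1$.

Now suppose that $k_2>k_0/2$. Let $S$ consist of the owners live at $t_2$ with $W_i(t_0)\le w(t_0)$. Then $|S|\ge k_2-(s-1)>k_2/2>k_0/4$. By (3), some $i\in S$ has $\tau_i\ge B/5$ in the first window. By (4),
$$w(t_1)<2P\,W_i(t_1)\le2^{2\beta-B/15}w(t_0)\le2^{-B/30}w(t_0).$$
This proves (5).

The first alternative in (5) occurs at most $\lg R$ times in a stage. Since $w\le2L2^{T'_\infty}$, the second occurs at most $30T'_\infty/B$ times. After $O(\lg R+T'_\infty/B)$ regular pairs, then, the stage is over or $w\le2P^2L$.

In the latter case $2^{-\beta}w<1$. By (∗), the next regular window leaves unexhausted at most $s-1$ of the owners that entered it with $W_i\le w$. At most $s-1$ owners entered it with more work. The stage therefore ends within $L$ further steps.

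Each pair is regular with conditional probability at least $0.98$, and each window has at most $(B+1)P$ general attempts. The expected number of general attempts in a stage is thus
$$O\big(P(B\lg R+T'_\infty+L)\big)=O(PT_\infty),$$
because $B\lg R=O(R^2\beta)=O(T_\infty)$. There are at most $1+\lg P/\lg(R/2)$ stages, which gives the first bound. If $T_\infty\ge\lg^2P$, then $\beta=O(\sqrt{T_\infty})$ and $\lg(R/2)=\Omega(\lg T_\infty)$, which gives the second. ∎

We can now determine the running time.

**Theorem 7.** *With hashing and $T_\infty\ge\lg^2P$, the expected running time is*
$$T_1/P+O\!\left(T_\infty\Big(1+\frac{\lg P}{\lg T_\infty}\Big)\lg^2(2M)\right).$$
*For bounded $M$, this overhead is tight in the worst case up to a constant factor.*

*Proof.* Integrating the tail in Theorem 3 shows that the expected number of steal-back attempts is $O((\mathbb E[N]+PT_\infty)\lg^2(2M))$. Theorem 6 bounds both $\mathbb E[N]$ and the general attempts. Theorem 5(b) gives the lower bound, with $M=1$. ∎

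## 6 Conclusion and Future Work

We have shown that the high-probability overhead of localized work stealing on balanced trees can reach $\Omega(T_\infty P)$, but only when the task sizes vary enormously. We have also determined the cost of hashing for comparable task sizes and span at least $\lg^2P$. Two questions remain:

- Our lower bound for the unmodified algorithm concerns the tail. Is its expected overhead $O(T_\infty)$ on all balanced trees, or must it grow with $M$?
- In the high-probability bound, the best factor depending only on $M$ lies between $\lg M$ and $\lg^2M$. What is its exact order?

## References

1. U. A. Acar, G. E. Blelloch, and R. D. Blumofe. The data locality of work stealing. In *SPAA*, pages 1–12, 2000.
2. N. S. Arora, R. D. Blumofe, and C. G. Plaxton. Thread scheduling for multiprogrammed multiprocessors. In *SPAA*, pages 119–129, 1998.
3. R. D. Blumofe and C. E. Leiserson. Scheduling multithreaded computations by work stealing. *Journal of the ACM*, 46(5):720–748, 1999.
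4. J. Deters, J. Wu, Y. Xu, and I-T. A. Lee. A NUMA-aware provably-efficient task-parallel platform based on the work-first principle. arXiv:1806.11128.
5. Y. Gu, Z. Napier, and Y. Sun. Analysis of work-stealing and parallel cache complexity. arXiv:2111.04994.
6. C. E. Leiserson, T. B. Schardl, and W. Suksompong. Upper bounds on number of steals in rooted trees. arXiv:1706.03184.
7. J. Robert and N. Schabanel. Non-clairvoyant batch sets scheduling: Fairness is fair enough. arXiv:cs/0612088.
8. W. Suksompong, C. E. Leiserson, and T. B. Schardl. On the efficiency of localized work stealing. *Information Processing Letters*, 2016. Theorem numbers refer to arXiv:1804.04773.
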